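\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\gs}{g^{\mathrm{suffix}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Optimal Horizon-Free Guarantees for\\
Fisher-Regularized Steering of Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pre-logit steering adapts a frozen language model by adding a vector to its
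last hidden state at each position. Entesari, Zhang, Khashabi, and Fazlyab
regularize these vectors with a frozen Fisher matrix $\bar F$. They prove that
$\bar Fu$ approximates the gradient of the sequence-level Kullback--Leibler
(KL) divergence $K(u)$ with second-order error. Over a whole response, their
constant grows like $\sqrt{VT}$, where $V$ is the vocabulary size and $T$ the
horizon. We determine the optimal constant. If the rows of the language-model
head have diameter $D$, then
\[
\|\nabla K(u)-\bar Fu\|_2\le \frac{D^3}{6\sqrt3}\,\|u\|_2^2
\]
for every model, horizon, and steering sequence. The constant cannot be
lowered even for one binary token, so the worst case over all horizons equals
the worst case at horizon one. We also bound the error by the KL divergence
plus the Fisher penalty, up to a square-root-logarithmic factor that is
necessary. For large interventions, we find the asymptotic minimax error over
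all estimators based on reference rollouts. Finally, under strong
regularization, we bound the accumulated error uniformly over the horizon and
the number of gradient steps.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A deployed language model may have to serve a reward that was unavailable
during training. \emph{Pre-logit steering}~\cite{kanai} does this without
changing any weights: at position $t$, a vector $u_t$ is added to the input of
the language-model (LM) head. The usual safeguard against excessive steering
is a penalty on the KL divergence $K(u)$ between the steered and reference
laws of the response. Its gradient is awkward to compute, because changing one
token also changes the contexts in which all later tokens are
drawn~\cite{tang}.

Minimally Invasive Steering Vector Optimization (MISVO), due to Entesari et
al.~\cite{misvo}, replaces $\nabla K(u)$ by $\bar Fu$. Here $\bar F$ is a
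Fisher matrix computed once under the reference model. Their main
theorem~\cite[Theorem~2]{misvo} shows that the resulting error is
$O(\|u\|_2^2)$ at a fixed horizon. The constant grows with both the vocabulary
and the horizon, and the authors note that the result covers neither large
interventions nor repeated updates. We know of no later improvement.

We show that the dependence on vocabulary and horizon can be removed at no
cost, even in the constant. The error has two kinds of sources. Within a
token, it comes from the skewness of the token distribution. Across tokens, it
comes from the variation of the Fisher matrix with the prefix. These sources
compete: nearly maximal skewness pins down the Fisher matrix in the steering
direction, leaving little room for variation. We quantify this trade-off and
carry it along the sequence with a potential function. Our contributions are
the following.

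\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{The optimal constant.}
The gradient error over the whole response is at most
$D^3\|u\|_2^2/(6\sqrt3)$, and this is best possible
(Theorem~\ref{thm:main}). We also give optimal constants for each of the three
error terms of~\cite{misvo} (Proposition~\ref{prop:terms}).

\item \textbf{A bound in terms of distributional change.}
The factor $D^2\|u\|_2^2$ can be replaced by the sum of $K(u)$ and the Fisher
penalty, at the price of a square-root logarithm. The coefficient of that term
is optimal (Theorem~\ref{thm:intrinsic}).

\item \textbf{Large interventions and repeated updates.}
When $D\|u\|_2$ is large, the minimax error of estimators that use
subexponentially many reference rollouts is $(1+o(1))D^3\|u\|_2^2/32$
(Theorem~\ref{thm:large}). Under strong regularization, the noiseless MISVO
iterates track those of exact KL regularization for all time
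(Corollary~\ref{cor:iterates}).
\end{itemize}

\section{Problem Setup}
\label{sec:problem}

We use the model of~\cite{misvo} and suppress the prompt. A response is
$y=(y_1,\dots,y_T)$, with tokens from a vocabulary of size $V$. The hidden
state $h_t\in\R^d$ is an arbitrary function of $y_{<t}$. The LM head has bias
$\mathbf b\in\R^V$ and weight matrix $W\in\R^{V\times d}$, with rows
$w_1,\dots,w_V$. Define
\[
D:=\max_{i,j}\|w_i-w_j\|,\qquad \sigma_W:=\sigma_{\max}(W),\qquad
c_0:=\frac1{6\sqrt3}.
\]
Norms are Euclidean or spectral, and we assume $D>0$. Since
$w_i-w_j=W^\top(e_i-e_j)$, we have $D\le\sqrt2\,\sigma_W$.

\paragraph{Pre-logit steering.}
A stacked vector $u=(u_1,\dots,u_T)\in\R^{dT}$ defines
\[
\pi_u^t:=\pi_u(\cdot\mid y_{<t})=\softmax\big(W(h_t+u_t)+\mathbf b\big),
\qquad
\pi_u(y)=\prod_{t=1}^T\pi_u(y_t\mid y_{<t}),
\]
and $\piref:=\pi_0$. Let $k_t:=\KL(\pi_u^t\|\piref^t)$, a function of $u_t$
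and $y_{<t}$. By the chain rule,
\begin{equation}
\label{eq:chain}
K(u):=\KL(\pi_u\|\piref)=\sum_{t=1}^T\E_{\pi_u}[k_t].
\end{equation}

\paragraph{Fisher surrogates.}
The token-level Fisher matrix
$F_t(u_t):=W^\top(\diag(\pi_u^t)-\pi_u^t(\pi_u^t)^\top)W$ is the covariance of
the row $w_i$ under $i\sim\pi_u^t$. It has three natural averages over
prefixes:
\[
\tilde F_t^u:=\E_{\pi_u}[F_t(u_t)],\qquad
\bar F_t^u:=\E_{\pi_u}[F_t(0)],\qquad
\bar F_t:=\E_{\piref}[F_t(0)].
\]
Let $\bar F:=\diag(\bar F_1,\dots,\bar F_T)$ and
$\cE(u):=\frac12u^\top\bar Fu$. MISVO runs gradient ascent on
$\E_{\pi_u}[R]-\lambda\cE(u)$ in place of $\E_{\pi_u}[R]-\lambda K(u)$, where
$R$ is the reward. In practice it replaces $\bar F$ by an average $\widehat F$
over finitely many reference rollouts.

\paragraph{The previous guarantee.}
Theorem~2 of~\cite{misvo} gives, for each $t$,
\begin{equation}
\label{eq:old}
\|\nabla_{u_t}K(u)-\bar F_tu_t\|
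\le\sigma_W^3\Big(3\|u_t\|^2+\sqrt V\,\|u_t\|\sum_{\tau<t}\|u_\tau\|
+\sum_{\tau>t}\|u_\tau\|^2\Big).
\end{equation}
When all $\|u_t\|$ are equal, the resulting bound on the stacked error
$\|\nabla K(u)-\bar Fu\|$ has order $\sqrt{VT}\,\sigma_W^3\|u\|^2$.

\section{Accuracy of the Fisher Cost Matrices}
\label{sec:results}

We begin with an inequality for one token and then pass to sequences. All
proofs are in Appendix~\ref{app:proofs}.

\subsection{From token-level skewness to the Fisher matrix}

The derivative of $F_t$ is a third central moment. For a scalar variable in an
interval of length one, this moment is at most $c_0$ in absolute
value~\cite[Theorem~2.3]{sharma15}. We need a vector version that measures the
loss away from the extremal case.

\begin{proposition}[Trade-off between skewness and covariance]
\label{prop:skew}
Let $w$ be a random vector with finite support of diameter at most $1$. Put
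$\xi:=w-\E w$ and $F:=\E[\xi\xi^\top]$. For every unit vector $e$,
\begin{equation}
\label{eq:skew}
\big\|\E[\langle e,\xi\rangle^2\xi]\big\|
\le c_0\big(1-\|6Fe-e\|^2\big).
\end{equation}
In particular, $\|6Fe-e\|\le1$.
\end{proposition}

Thus the skewness can be close to $c_0$ only if $Fe$ is close to $e/6$, a
vector that does not depend on the distribution.

\subsection{Sequence-level KL gradient}

Let $\xi_t:=\nabla_{u_t}\log\pi_u(y_t\mid y_{<t})$. The decomposition
of~\cite[Theorem~1]{misvo}, which we rederive in Lemma~\ref{lem:basic}, can be
written as
\begin{equation}
\label{eq:decomp}
\nabla_{u_t}K(u)=\tilde F_t^uu_t+\gs_t(u),\qquad
\gs_t(u):=\E_{\pi_u}\Big[\xi_t\sum_{\tau>t}k_\tau\Big].
\end{equation}

\begin{proposition}[Optimal bounds on the three error terms]
\label{prop:terms}
For all $u$ and $t$,
\begin{gather*}
\|\tilde F_t^u-\bar F_t^u\|\le c_0D^3\|u_t\|,\qquad
\|\bar F_t^u-\bar F_t\|\le\frac{D^3}{16}
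\Big(\sum_{\tau<t}\|u_\tau\|^2\Big)^{1/2},\\
\|\gs_t(u)\|\le\frac{D^3}{32}\sum_{\tau>t}\|u_\tau\|^2 .
\end{gather*}
None of the three constants can be lowered.
\end{proposition}

In units of $\sigma_W^3$, the constants $3$, $\sqrt V$, and $1$
in~\eqref{eq:old} become at most $0.273$, $0.177$, and $0.089$. The $\ell_1$
sum over earlier positions also becomes an $\ell_2$ sum.

\subsection{Optimal accuracy over the whole response}

Stacking the bounds of Proposition~\ref{prop:terms} still loses a factor
$\sqrt T$ in the suffix terms. Our main result removes this factor. It also
shows that the second and third error terms add nothing to the worst-case
constant.

\begin{theorem}[Optimal accuracy of the frozen Fisher surrogate]
\label{thm:main}
For every model, every horizon $T$, and every $u\in\R^{dT}$,
\begin{equation}
\label{eq:main}
\|\nabla K(u)-\bar Fu\|\le\frac{D^3}{6\sqrt3}\,\|u\|^2,
\qquad
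|K(u)-\cE(u)|\le\frac{D^3}{18\sqrt3}\,\|u\|^3 .
\end{equation}
For each $T\ge1$, both constants are optimal, already when $V=2$ and $d=1$.
They remain optimal if $D$ is replaced by its upper bound
$\sqrt2\,\sigma_W$.
\end{theorem}

For example, take $V=128{,}000$, $T=512$, and equal $\|u_t\|$. The coefficient
of $\sigma_W^3\|u\|^2$ obtained from~\eqref{eq:old} exceeds $4000$, while
Theorem~\ref{thm:main} gives $0.273$.

The proof tests the error against a direction $v$. It shows that the
contribution of position $t$ is at most the increment of the potential
\[
c_0D^3\Big(\sum_{\tau\le t}\|u_\tau\|^2\Big)
\Big(\sum_{\tau\le t}\|v_\tau\|^2\Big)^{1/2}.
\]
While the accumulated steering is small, the negative term in~\eqref{eq:skew}
pays for the effects of earlier tokens. Once it is large, boundedness of the
Fisher matrices suffices.

\begin{remark}[Logit ranges]
\normalfont
The proof never uses that the rows of the head are the same at all positions.
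Let $\omega_t:=\max_i(Wu_t)_i-\min_i(Wu_t)_i$. Apply the theorem with scalar
rows $(Wu_t)_i/\omega_t$ (zero if $\omega_t=0$) and steering parameter
$\omega_t$ at position $t$. This gives
\[
|K(u)-\cE(u)|\le\frac1{18\sqrt3}\Big(\sum_t\omega_t^2\Big)^{3/2}.
\]
\end{remark}

\subsection{Accuracy in terms of distributional change}

Both $K(u)$ and $\cE(u)$ are at most $M(u):=D^2\|u\|^2/8$. They can be far
smaller, for instance when most tokens are nearly deterministic. The next
bound adapts to this case.

\begin{theorem}[Distribution-sensitive accuracy]
\label{thm:intrinsic}
For every model and every $u$, with $K$, $\cE$, and $M$ evaluated at $u$,
\begin{equation}
\label{eq:intrinsic}
\|\nabla K(u)-\bar Fu\|
\le D\left[\frac72(K+\cE)+K\sqrt{\frac12\log\frac MK}\,\right],
\end{equation}
where the last term is zero if $K=0$. Each single position satisfies
\[
\|\nabla_{u_t}K(u)-\bar F_tu_t\|\le\frac92D(K+\cE).
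\]
For every $\varepsilon>0$, there are a model and a vector $u$ with $K>0$ for
which the left side of~\eqref{eq:intrinsic} is at least $1-\varepsilon$ times
the right side.
\end{theorem}

Since $K,\cE\le M$, this recovers the gradient bound of
Theorem~\ref{thm:main} up to an absolute constant. The steering norm now
enters only through the logarithm.

\subsection{Large interventions}

A \emph{frozen estimator} is any function, possibly randomized, of $W$,
$\mathbf b$, $u$, and $n$ independent reference rollouts together with their
hidden states. It can therefore evaluate steered token probabilities exactly
at every sampled prefix. The MISVO gradient $\widehat Fu$ is one example.

\begin{theorem}[Minimax error of frozen estimators]
\label{thm:large}
For every model, every $u$, and every realization of $n\ge1$ rollouts,
\begin{equation}
\label{eq:large}
\|\nabla K(u)-\widehat Fu\|\le\frac{D^3}{32}\|u\|^2+\frac{D^2}4\|u\|.
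\end{equation}
Conversely, let $\delta\in(0,1)$, $m:=\lceil40\log(n/\delta)\rceil$, and
$\rho>\sqrt m$. There are a horizon $T$, a vector $u$ with $\|u\|=\rho$, and
two models sharing a head with $D=1$, such that every frozen estimator
$\hat g$ satisfies
\[
\E\|\hat g-\nabla K(u)\|\ge(1-\delta)^3\,\frac{\rho^2-m}{32}
\]
in at least one of the two models.
\end{theorem}

Take $\delta=1/\rho$ and let $\rho\to\infty$ with $\log n=o(\rho^2)$. The
minimax error, with the worst case taken over horizons, models with $D=1$, and
$\|u\|=\rho$, is then $(1+o(1))\rho^2/32$. This is an impossibility result,
since the zero estimator also satisfies~\eqref{eq:large}. In this regime, no
higher-order or nonlinear use of the reference rollouts improves the leading
worst-case error.

\subsection{Repeated updates}

Let $R(y)\in[0,1]$ and $\mathcal R(u):=\E_{\pi_u}[R]$. Starting from
$u^0=\tilde u^0=0$, consider noiseless MISVO and its exact-KL counterpart:
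\[
u^{j+1}=u^j+\eta\big(\nabla\mathcal R(u^j)-\lambda\bar Fu^j\big),\qquad
\tilde u^{j+1}=\tilde u^j+\eta\big(\nabla\mathcal R(\tilde u^j)
-\lambda\nabla K(\tilde u^j)\big).
\]
Let $\mathcal U$ be the space of stacked vectors whose blocks lie in
$\operatorname{span}\{w_i-w_{i'}\}$. All token probabilities are positive, so
the least eigenvalue $\mu$ of $\bar F$ on $\mathcal U$ is positive.

\begin{corollary}[Accumulated error]
\label{cor:iterates}
If $\lambda\ge D^4/(5\mu^2)$ and $0<\eta\le4/(\lambda D^2)$, then for all
$j\ge0$,
\[
\|u^j\|\le\frac D{4\lambda\mu},\qquad
\|u^j-\tilde u^j\|\le\frac{D^5}{12\sqrt3\,\lambda^2\mu^3}.
\]
\end{corollary}

\section{Conclusion}

The frozen Fisher gradient approximates the sequence-level KL gradient with
the same optimal second-order constant at every horizon and vocabulary size.
Its error is also controlled by the distributional change that steering
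produces. For large interventions, the remaining worst-case error cannot be
avoided by any method that relies on subexponentially many reference rollouts.

\paragraph{Limitations.}
The lower bounds use the freedom, present in the setup of~\cite{misvo}, to
choose hidden states as arbitrary functions of the prefix. A trained
transformer may behave better. Our bounds do not certify small relative error
in the experiments of~\cite{misvo}, where $\|u\|\approx340$.
Theorem~\ref{thm:intrinsic} involves $K(u)$, which must itself be bounded or
estimated. Corollary~\ref{cor:iterates} assumes exact gradients and is
restrictive when $\mu$ is small. We report no experiments.

\appendix

\section{Related Work}

\paragraph{Fisher-regularized steering.}
The closest work is that of Entesari et al.~\cite{misvo}. The frozen
surrogate, the decomposition~\eqref{eq:decomp}, the division of the error into
three terms, and the integral formula for the token-level KL are taken from
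their paper. We leave their algorithm unchanged and strengthen its analysis.

\paragraph{Token-level and sequence-level gradients.}
Tang and Munos~\cite{tang} point out that token-level KL losses omit the
effect of a token on later divergences; see also Zhang and Ba~\cite{ema}.
Strauss, Fowl, and Razin~\cite{strauss} analyze this effect in on-policy
distillation. We bound its size jointly with the error from freezing the
Fisher matrix.

\paragraph{Long-horizon surrogate bounds.}
Li et al.~\cite{trm} bound the error of the policy-gradient surrogate for the
reward. They control prefix shift by applying Pinsker's inequality to the KL
divergence of the prefix laws. We use that step for the second bound in
Proposition~\ref{prop:terms}.

\paragraph{Moment and information inequalities.}
For a scalar variable of range one and variance $\sigma^2$, the third central
moment satisfies $\mu_3^2\le\sigma^4-4\sigma^6$, and hence
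$|\mu_3|\le c_0$~\cite{sharma10,sharma15}. The single-token constant is
therefore classical, and Proposition~\ref{prop:skew} is a vector form of this
inequality. What is new in Theorem~\ref{thm:main} is that the constant
survives arbitrary autoregressive dependence and arbitrary steering magnitude.
Bounding third derivatives by second derivatives is the idea behind
generalized self-concordance~\cite{bach}. Proving sharp martingale bounds
through a potential goes back to Burkholder~\cite{burkholder}.
Theorem~\ref{thm:intrinsic} uses a quadratic lower bound on KL of the kind
introduced by Marton~\cite{marton}. Theorem~\ref{thm:large} uses Le Cam's
two-point method~\cite{tsybakov}.

\section{Theoretical Results}
\label{app:proofs}

\subsection{Preliminary lemmas}

Replacing $(W,h_t,u)$ by $(W/D,Dh_t,Du)$ preserves all policies. It divides
gradients by $D$ and Fisher matrices by $D^2$. All our statements are
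consistent with this scaling (with $\eta$ replaced by $D^2\eta$), so
\textbf{we assume $D=1$ from now on}.

We use the following standard facts~\cite{blm}. A variable $X$ whose range has
length $L$ satisfies $\Var X\le L^2/4$ and
$\E e^{\gamma(X-\E X)}\le e^{\gamma^2L^2/8}$. For two laws $p$ and $q$, it
also satisfies Pinsker's inequality
$|\E_qX-\E_pX|\le L\sqrt{\KL(q\|p)/2}$ and the variational inequality
$\E_qX\le\KL(q\|p)+\log\E_pe^X$.

Fix $u$ and a test direction $v\in\R^{dT}$. Put
\[
a_t:=\|u_t\|,\quad b_t:=\|v_t\|,\quad
A_t:=\Big(\sum_{\tau\le t}a_\tau^2\Big)^{1/2},\quad
B_t:=\Big(\sum_{\tau\le t}b_\tau^2\Big)^{1/2},
\]
with $A_0=B_0=0$. For $r\in[0,1]$, let $p_r:=\pi_{ru}$, and write $\E_r$ for
its expectation. Let $\bar w_t(u_t):=\sum_i\pi_u^t(i)w_i$, and define
\[
\xi_t^r:=w_{y_t}-\bar w_t(ru_t),\qquad
S_t^r(v):=\sum_{\tau\le t}\langle v_\tau,\xi_\tau^r\rangle,\qquad
\Lambda:=\sum_{t=1}^Tk_t .
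\]
The divergences $k_t$ are always evaluated at $u$.

\begin{lemma}[Scores and token-level divergences]
\label{lem:basic}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $0\preceq F_t(\cdot)\preceq I/4$ at every prefix.
\item $\E_rS_t^r(v)=0$, $\;\E_r[S_t^r(v)^2]\le B_t^2/4$, and
$\E_re^{\gamma S_t^r(v)}\le e^{\gamma^2B_t^2/8}$.
\item $\frac d{dr}p_r(y_{<t})=p_r(y_{<t})S_{t-1}^r(u)$, and
$\frac d{dr}F_t(ru_t)
=\E_r[\langle u_t,\xi_t^r\rangle\,\xi_t^r(\xi_t^r)^\top\mid y_{<t}]$.
\item $k_t=\int_0^1r\,u_t^\top F_t(ru_t)u_t\,dr\in[0,a_t^2/8]$.
\item The decomposition~\eqref{eq:decomp} holds, and
\[
\langle v,\gs(u)\rangle=\sum_t\E_1[S_{t-1}^1(v)k_t]=\E_1[S_T^1(v)\Lambda].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For a unit vector $e$, the numbers $\langle e,w_i\rangle$ have range at most
$1$. This gives (a). Under $p_r$, the process $S_t^r(v)$ is a martingale whose
$t$-th increment has conditional range at most $b_t$. This gives (b).

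At a fixed prefix, let
$\psi(u_t):=\log\sum_i\piref^t(i)e^{\langle u_t,w_i\rangle}$. Then
$\pi_u^t(i)=\piref^t(i)e^{\langle u_t,w_i\rangle-\psi(u_t)}$. The first three
derivatives of $\psi$ are the mean $\bar w_t$, the covariance $F_t$, and the
third central moment of the row. This gives (c) and $\xi_t=\xi_t^1$. Moreover,
$k_t=\langle u_t,\bar w_t(u_t)\rangle-\psi(u_t)$, so
$\nabla_{u_t}k_t=F_t(u_t)u_t$. Integrating from $0$ to $u_t$ and using (a)
gives (d).

The derivative of $\log\pi_u(y_{<t})$ in direction $v$ is $S_{t-1}^1(v)$.
Differentiating~\eqref{eq:chain} therefore yields
\[
\langle v,\nabla K(u)\rangle
=\sum_tv_t^\top\tilde F_t^uu_t+\sum_t\E_1[S_{t-1}^1(v)k_t].
\]
Exchanging the order of summation identifies the last sum with
$\langle v,\gs(u)\rangle$. Since $k_t$ depends only on $y_{<t}$, the
martingale property allows us to replace $S_{t-1}^1(v)$ by $S_T^1(v)$.
\end{proof}

We will often use the following consequence of (b) and Cauchy--Schwarz. If
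$0\le f\le L$, then
\begin{equation}
\label{eq:center}
\E_1[S_t^1(v)f]=\E_1[S_t^1(v)(f-L/2)]\le B_tL/4 .
\end{equation}

\begin{lemma}[Change of prefix measure]
\label{lem:change}
If $f(y_{<t})\in[0,1]$ and $r\in[0,1]$, then
\[
(\E_1f^2)^{1/2}\le(\E_rf^2)^{1/2}+(1-r)A_{t-1}/4 .
\]
\end{lemma}

\begin{proof}
View $\sqrt{p_r}$ as a vector indexed by prefixes of length $t-1$. By
Lemma~\ref{lem:basic}(b,c), its derivative
$\frac12S_{t-1}^r(u)\sqrt{p_r}$ has norm at most $A_{t-1}/4$. Hence
$\|\sqrt{p_1}-\sqrt{p_r}\|\le(1-r)A_{t-1}/4$. Now use
$\|f\sqrt{p_1}\|\le\|f\sqrt{p_r}\|+\|\sqrt{p_1}-\sqrt{p_r}\|$.
\end{proof}

\begin{lemma}[Two scalar inequalities]
\label{lem:scalar}
Let $\alpha,\bar\alpha,\beta,\bar\beta,\theta\in[0,1]$, with
$\alpha^2+\bar\alpha^2=\beta^2+\bar\beta^2=1$. Then
\begin{align}
\frac{15}{16}\alpha\beta+\frac{3\sqrt3}{16}\alpha^2\bar\beta
&\le1-\bar\alpha^2\bar\beta,
\label{eq:scalar1}\\
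\alpha^2\beta(1-\theta^2)+\frac{\sqrt3}2\alpha\bar\alpha\beta\theta
+\alpha^2\bar\beta\Big(\frac\theta2+\frac{\bar\alpha}{10}\Big)
&\le1-\bar\alpha^2\bar\beta .
\label{eq:scalar2}
\end{align}
\end{lemma}

\begin{proof}
For~\eqref{eq:scalar1}, put $c:=1-3\sqrt3/16$. Moving
$\bar\alpha^2\bar\beta$ to the left gives
\[
\tfrac{15}{16}\alpha\beta+(1-c\alpha^2)\bar\beta
\le\big(\tfrac{225}{256}\alpha^2+(1-c\alpha^2)^2\big)^{1/2}
\]
by Cauchy--Schwarz. The expression under the root is convex in $\alpha^2$. It
equals $1$ at $\alpha=0$ and $252/256$ at $\alpha=1$, so it is at most $1$.

For~\eqref{eq:scalar2}, use
\begin{gather*}
1-\bar\alpha^2\bar\beta=\alpha^2+\tfrac12\bar\alpha^2\beta^2
+\tfrac12\bar\alpha^2(1-\bar\beta)^2,\\
\tfrac{\sqrt3}2\alpha\bar\alpha\beta\theta
\le\tfrac12\bar\alpha^2\beta^2+\tfrac38\alpha^2\theta^2 .
\end{gather*}
Since $\alpha\le1$, the right side of~\eqref{eq:scalar2} minus its left side
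is at least
\begin{equation}
\label{eq:slack}
\alpha^2\Big[\Psi+\tfrac12\bar\alpha^2(1-\bar\beta)^2
-\tfrac1{10}\bar\alpha\bar\beta\Big],
\qquad
\Psi:=1-\beta(1-\theta^2)-\tfrac38\theta^2-\tfrac12\bar\beta\theta .
\end{equation}
From $\beta\le1-\bar\beta^2/2$ we get
\[
8\Psi-\bar\beta^2
\ge5\theta^2+3\bar\beta^2-4\bar\beta^2\theta^2-4\bar\beta\theta .
\]
If $\theta\le\bar\beta$, the bound $\bar\beta^2\theta^2\le\theta^2$ shows that
this is at least $(\bar\beta-\theta)(3\bar\beta-\theta)\ge0$. If
$\theta\ge\bar\beta$, the bound $\bar\beta^2\theta^2\le\bar\beta^2$ shows that
it is at least $(\theta-\bar\beta)(5\theta+\bar\beta)\ge0$. Thus
$\Psi\ge\bar\beta^2/8$. Finally, by Cauchy--Schwarz,
\[
\tfrac18\bar\beta^2+\tfrac12\bar\alpha^2(1-\bar\beta)^2
\ge\tfrac1{10}\big(\bar\beta+\bar\alpha(1-\bar\beta)\big)^2
\ge\tfrac1{10}\bar\alpha\bar\beta,
\]
because
$\bar\beta+\bar\alpha(1-\bar\beta)\ge\max\{\bar\alpha,\bar\beta\}$.
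So~\eqref{eq:slack} is nonnegative.
\end{proof}

\begin{lemma}[Covariances and mean shifts]
\label{lem:token}
Let $p,q$ be positive probability vectors. Put $\ell:=\log(q/p)$,
$k:=\KL(q\|p)$, and $\sigma^2:=\Var_p\ell$. Let $Y$ have range at most $1$,
and put $\delta:=\E_qY-\E_pY$. Then
\[
|\Cov_q(\ell,Y)-\delta|\le k,\qquad
|\Cov_p(\ell,Y)-\delta|\le\tfrac54k+\tfrac32\sigma^2 .
\]
\end{lemma}

\begin{proof}
We have
\[
\Cov_q(\ell,Y)-\delta=\sum_i(Y_i-\E_qY)(q_i\ell_i-q_i+p_i).
\]
The second factors are nonnegative and sum to $k$. The first factors are at
most $1$ in absolute value. This proves the first bound.

For the second, put $X:=\ell-\E_p\ell$, $Z:=\E_pe^X\ge1$, and
$\epsilon:=1-1/Z\in[0,1)$. Then $q=pe^X/Z$. With $\bar Y:=Y-\E_pY$ and
$c:=\Cov_p(\ell,Y)$,
\[
\delta=Z^{-1}\big(c+\E_p[(e^X-1-X)\bar Y]\big).
\]
The variable $e^X-1-X$ is nonnegative with mean $Z-1$. Also $|\bar Y|\le1$ and
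$|c|\le\sigma/2$. Hence
\begin{equation}
\label{eq:eps}
|\delta-c|\le\epsilon+\tfrac12\epsilon\sigma
\le\tfrac54\epsilon+\tfrac14\sigma^2 .
\end{equation}

It remains to show $\epsilon\le k+\sigma^2$. Let $\phi(x):=1-e^{-x}(1+x)$, so
that $\epsilon=\E_q\phi(X)$. For $x<0$, we have
$e^x\phi(x)=e^x-1-x\le x^2/2$. Therefore
\[
\E_q[\phi(X)\one_{X<0}]\le\tfrac12\E_p[X^2\one_{X<0}].
\]
For $x\ge0$, we have $0\le\phi(x)\le\min\{1,x^2/2\}$. Put
$f:=\phi(X)\one_{X\ge0}$. The variational inequality and $e^f\le1+2f$ give
\[
\E_qf\le k+2\E_pf\le k+\E_p[X^2\one_{X\ge0}].
\]
Adding these two bounds gives $\epsilon\le k+\sigma^2$. Substituting
in~\eqref{eq:eps} completes the proof.
\end{proof}

\paragraph{Binary models.}
All our examples have tokens $\{0,1\}$, $d=1$, $\mathbf b=0$, and
$W=(-\frac12,\frac12)^\top$. Thus $D=1=\sqrt2\,\sigma_W$, and
$\pi_u(1\mid y_{<t})=s(h_t+u_t)$ with $s(x):=1/(1+e^{-x})$. Here
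$F_t(u_t)=s'(h_t+u_t)$ and $k_t=k(h_t,u_t)$, where
\[
k(h,a):=\int_0^ar\,s'(h+r)\,dr .
\]
We have $k(0,a)=a^2/8+O(a^4)$ as $a\to0$. For fixed $a$, both $k(-L,a)$ and
$s'(-L)$ tend to zero as $L\to\infty$.

\subsection{Proof of Proposition~\ref{prop:skew}}

\begin{proof}
Put $X:=\langle e,\xi\rangle$, $\sigma^2:=\E X^2$, and $m:=Fe=\E[X\xi]$. Let
$(\xi',X')$ be an independent copy of $(\xi,X)$. Since $\|\xi-\xi'\|\le1$,
\[
\E\big[\|\xi-\xi'\|^2(X-X')^2\big]\le2\sigma^2 .
\]
Expanding the left side and using $\E\xi=0$ gives
\[
\E\|X\xi\|^2+\sigma^2\tr F+2\|m\|^2\le\sigma^2 .
\]
By Cauchy--Schwarz, $\|m\|^2\le\sigma^2\tr F$. Consequently,
\[
\E\|X\xi-m\|^2=\E\|X\xi\|^2-\|m\|^2\le\sigma^2-4\|m\|^2 .
\]
Since $\E[X^2\xi]=\E[X(X\xi-m)]$, Cauchy--Schwarz and the
arithmetic--geometric mean inequality yield
\begin{align*}
\|\E[X^2\xi]\|
&\le\sigma\sqrt{\sigma^2-4\|m\|^2}
\le\frac{\sigma^2}{2\sqrt3}+\frac{\sqrt3}2\big(\sigma^2-4\|m\|^2\big)\\
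&=c_0\big(12\sigma^2-36\|m\|^2\big).
\end{align*}
Because $\langle m,e\rangle=\sigma^2$, the last expression equals
$c_0(1-\|6m-e\|^2)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:terms}}

\begin{proof}
\textbf{Step 1: Upper bounds.}
Let $e$ be a unit vector. By Lemma~\ref{lem:basic}(c) and
Proposition~\ref{prop:skew}, $|\frac d{dr}e^\top F_t(ru_t)e|\le c_0a_t$.
Integrate in $r$ and average over prefixes. Since the matrices are symmetric,
this gives the first bound.

By the chain rule and Lemma~\ref{lem:basic}(d), the KL divergence between the
steered and reference laws of $y_{<t}$ is at most $A_{t-1}^2/8$. The function
$e^\top F_t(0)e$ takes values in $[0,1/4]$. Pinsker's inequality gives
$|e^\top(\bar F_t^u-\bar F_t)e|\le A_{t-1}/16$, which is the second bound.

For the third, apply~\eqref{eq:center} with a unit vector $v$ supported on
position $t$, and with
$f=\sum_{\tau>t}k_\tau\le\frac18\sum_{\tau>t}a_\tau^2$.

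\smallskip
\textbf{Step 2: Optimality.}
Take a binary model with $T=1$ and $h_1=h^\star$, where
$s(h^\star)=\frac12-\frac1{2\sqrt3}$. Then $s''(h^\star)=c_0$. For $u_1=a$,
\[
\tilde F_1^u-\bar F_1^u=s'(h^\star+a)-s'(h^\star)=c_0a+O(a^2).
\]
Next take $T=2$ and $h_1=0$. Let $h_2=0$ if $y_1=1$, and $h_2=-L$ otherwise.
Then
\begin{align*}
\bar F_2^u-\bar F_2&=\big(s(a)-\tfrac12\big)\big(\tfrac14-s'(-L)\big)
&&\text{for }u=(a,0),\\
\gs_1(u)&=\tfrac14\big(k(0,a)-k(-L,a)\big)
&&\text{for }u=(0,a).
\end{align*}
As $L\to\infty$ and then $a\downarrow0$, these are asymptotic to $a/16$ and
$a^2/32$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By Lemma~\ref{lem:basic}(e),
$\langle v,\nabla K(u)-\bar Fu\rangle=\sum_t(G_t+H_t)$, where
\[
G_t:=v_t^\top(\tilde F_t^u-\bar F_t)u_t,\qquad
H_t:=\E_1[S_{t-1}^1(v)k_t].
\]
We will prove that
\begin{equation}
\label{eq:increment}
G_t+H_t\le c_0\big(A_t^2B_t-A_{t-1}^2B_{t-1}\big)
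\qquad\text{for every }t .
\end{equation}
Summing over $t$ then gives
$\langle v,\nabla K(u)-\bar Fu\rangle\le c_0\|u\|^2\|v\|$. Since $v$ is
arbitrary, this is the gradient bound.

If $a_t=0$ or $B_t=0$, then $G_t=H_t=0$ and~\eqref{eq:increment} holds.
Otherwise, set
\[
\alpha:=\frac{a_t}{A_t},\qquad \bar\alpha:=\frac{A_{t-1}}{A_t},\qquad
\beta:=\frac{b_t}{B_t},\qquad \bar\beta:=\frac{B_{t-1}}{B_t}.
\]
Then $\alpha^2+\bar\alpha^2=\beta^2+\bar\beta^2=1$,
and~\eqref{eq:increment} is equivalent to
\begin{equation}
\label{eq:target}
\frac{G_t+H_t}{c_0A_t^2B_t}\le1-\bar\alpha^2\bar\beta .
\end{equation}

\paragraph{Step 1: Large accumulated steering.}
Suppose $A_t\ge8\sqrt3/5$. Both $\tilde F_t^u$ and $\bar F_t$ lie between $0$
and $I/4$, so $G_t\le a_tb_t/4$. By~\eqref{eq:center} and
Lemma~\ref{lem:basic}(d), $H_t\le B_{t-1}a_t^2/32$. Hence
\[
\frac{G_t+H_t}{c_0A_t^2B_t}
\le\frac{3\sqrt3}{2A_t}\alpha\beta+\frac{3\sqrt3}{16}\alpha^2\bar\beta
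\le\frac{15}{16}\alpha\beta+\frac{3\sqrt3}{16}\alpha^2\bar\beta .
\]
Now~\eqref{eq:scalar1} gives~\eqref{eq:target}.

\paragraph{Step 2: The Fisher term.}
From here on, suppose $A_t<8\sqrt3/5$. Let $e:=u_t/a_t$, and define the
prefix-dependent vector
\[
z(r):=6F_t(ru_t)e-e .
\]
By Lemma~\ref{lem:basic}(c),
$z'(r)=6a_t\E_r[\langle e,\xi_t^r\rangle^2\xi_t^r\mid y_{<t}]$.
Proposition~\ref{prop:skew} therefore gives, at every prefix,
\begin{equation}
\label{eq:riccati}
\|z(r)\|\le1,\qquad \|z'(r)\|\le6c_0a_t\big(1-\|z(r)\|^2\big).
\end{equation}
Define
\[
\vartheta(r):=\big(\E_r\|z(r)\|^2\big)^{1/2},\qquad
\theta:=\Big(\int_0^1\vartheta(r)^2\,dr\Big)^{1/2}\in[0,1].
\]
The vector $e$ does not depend on the prefix, so
\[
G_t=\frac{a_t}6\big\langle v_t,\E_1z(1)-\E_0z(0)\big\rangle
=\frac{a_t}6\int_0^1
\big\langle v_t,\E_r\big[z'(r)+S_{t-1}^r(u)z(r)\big]\big\rangle\,dr .
\]
Bound the first summand by~\eqref{eq:riccati}. Bound the second by
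Cauchy--Schwarz and Lemma~\ref{lem:basic}(b). Since
$\int_0^1\vartheta\le\theta$, we obtain
\begin{equation}
\label{eq:G}
G_t\le c_0a_t^2b_t(1-\theta^2)+\frac1{12}A_{t-1}a_tb_t\theta .
\end{equation}

\paragraph{Step 3: The suffix term.}
By Lemma~\ref{lem:basic}(d),
\[
k_t=\frac{a_t^2}{12}+\frac{a_t^2}6\int_0^1r\langle e,z(r)\rangle\,dr .
\]
The constant does not contribute to $H_t$, because the score has mean zero.
Cauchy--Schwarz, followed by Lemma~\ref{lem:change} with $f=\|z(r)\|$, gives
\begin{align}
H_t
&\le\frac{a_t^2B_{t-1}}{12}\int_0^1r\big(\E_1\|z(r)\|^2\big)^{1/2}dr
\notag\\
&\le\frac{a_t^2B_{t-1}}{12}
\int_0^1r\Big(\vartheta(r)+\frac{(1-r)A_{t-1}}4\Big)dr
\le\frac{a_t^2B_{t-1}}{12}\Big(\frac\theta{\sqrt3}+\frac{A_{t-1}}{24}\Big).
\label{eq:H}
\end{align}

\paragraph{Step 4: Combining the two terms.}
We have $1/(12c_0)=\sqrt3/2$ and
\[
\frac{\sqrt3}{48}A_{t-1}=\frac{\sqrt3}{48}\bar\alpha A_t
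\le\frac{\bar\alpha}{10}.
\]
Thus~\eqref{eq:G} and~\eqref{eq:H} imply
\[
\frac{G_t+H_t}{c_0A_t^2B_t}
\le\alpha^2\beta(1-\theta^2)+\frac{\sqrt3}2\alpha\bar\alpha\beta\theta
+\alpha^2\bar\beta\Big(\frac\theta2+\frac{\bar\alpha}{10}\Big).
\]
Now~\eqref{eq:scalar2} gives~\eqref{eq:target}. This
proves~\eqref{eq:increment} in all cases.

\paragraph{Step 5: Function values and optimality.}
By the gradient bound,
\[
|K(u)-\cE(u)|
=\Big|\int_0^1\langle u,\nabla K(ru)-r\bar Fu\rangle\,dr\Big|
\le\frac{c_0}3\|u\|^3 .
\]
For any $T$, take a binary model with $h_1=h^\star$, where
$s''(h^\star)=c_0$, and let $u=(a,0,\dots,0)$. Then $K(u)=k(h^\star,a)$, and
as $a\downarrow0$,
\[
\nabla_{u_1}K(u)-\bar F_1a=c_0a^2+O(a^3),\qquad
K(u)-\cE(u)=\frac{c_0}3a^3+O(a^4).
\]
Since $D=\sqrt2\,\sigma_W$ in this model, all the optimality claims follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:intrinsic}}

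\begin{proof}
Let $\|v\|=1$, and keep the notation $G_t,H_t$ from the preceding proof.

\paragraph{Step 1: The Fisher terms.}
Define the following functions of $y_{<t}$:
\begin{align*}
f_t^1&:=v_t^\top F_t(u_t)u_t, &
f_t^0&:=v_t^\top F_t(0)u_t,\\
\delta_t&:=\langle v_t,\bar w_t(u_t)-\bar w_t(0)\rangle, &
\sigma_t^2&:=u_t^\top F_t(0)u_t .
\end{align*}
Note that $\E_1\sum_tk_t=K$ and $\E_0\sum_t\sigma_t^2=2\cE$.

The log-ratio $\log(\pi_u^t(i)/\piref^t(i))$ equals
$\langle u_t,w_i\rangle$ up to a constant. The variable
$Y_i:=\langle v_t,w_i\rangle$ has range at most $b_t\le1$.
Lemma~\ref{lem:token} therefore gives
\begin{equation}
\label{eq:tok1}
|f_t^1-\delta_t|\le k_t,\qquad
|f_t^0-\delta_t|\le\tfrac54k_t+\tfrac32\sigma_t^2 .
\end{equation}
Pinsker's inequality gives $|\delta_t|\le b_t\sqrt{k_t/2}$, and
Cauchy--Schwarz gives $|f_t^0|\le b_t\sigma_t/2$. Since $\sum_tb_t^2=1$,
\begin{equation}
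\label{eq:tok2}
\sum_t|\delta_t|\le\sqrt{\Lambda/2},\qquad
\sum_t|f_t^0|\le\tfrac12\Big(\sum_t\sigma_t^2\Big)^{1/2}.
\end{equation}

Write $p_0,p_1$ for the probabilities of a complete response $y$. Then
$\sum_tG_t=\sum_y\sum_t(p_1f_t^1-p_0f_t^0)$, and
\begin{align*}
p_1f_t^1-p_0f_t^0
={}&p_1(f_t^1-\delta_t)+\min\{p_0,p_1\}(\delta_t-f_t^0)\\
&+(p_1-p_0)_+\delta_t-(p_0-p_1)_+f_t^0 .
\end{align*}
By~\eqref{eq:tok1}, the first two terms contribute at most
$K+\frac54K+3\cE$ in total.

For the last two, put
\[
\chi_+^2:=\sum_y\frac{(p_1-p_0)_+^2}{p_1},\qquad
\chi_-^2:=\sum_y\frac{(p_0-p_1)_+^2}{p_0}.
\]
Taylor's theorem for $x\log x$ gives
\[
p_1\log\frac{p_1}{p_0}-p_1+p_0\ge\frac{(p_1-p_0)^2}{2\max\{p_0,p_1\}},
\]
so $\chi_+^2+\chi_-^2\le2K$. By~\eqref{eq:tok2} and Cauchy--Schwarz, the last
two terms contribute at most
\[
\chi_+\sqrt{K/2}+\chi_-\sqrt{\cE/2}\le\sqrt{K(K+\cE)}\le K+\cE/2 .
\]
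Altogether, $\sum_tG_t\le\frac{13}4K+\frac72\cE\le\frac72(K+\cE)$.

\paragraph{Step 2: The suffix terms.}
Put $S:=S_T^1(v)$, so that $\sum_tH_t=\E_1[S\Lambda]$. This vanishes if $K=0$.
Otherwise, $\nu:=\Lambda p_1/K$ is a probability distribution, and
$\nu\le(M/K)p_1$ because $\Lambda\le M$. For $\gamma>0$, Jensen's inequality
and Lemma~\ref{lem:basic}(b) give
\[
\gamma\,\E_\nu S\le\log\E_\nu e^{\gamma S}
\le\log\frac MK+\frac{\gamma^2}8 .
\]
Optimizing over $\gamma$ yields
\[
\sum_tH_t=K\,\E_\nu S\le K\sqrt{\tfrac12\log(M/K)} .
\]
Together with Step~1, this proves~\eqref{eq:intrinsic}. If $v$ is supported on
one position, then $|S|\le1$ and $\sum_tH_t\le K$. This proves the
single-position bound.

\paragraph{Step 3: Optimality.}
Take a binary model with $T=N+1$, and let $h_t=u_t=0$ for $t\le N$. Fix
$\zeta>0$, and put
\[
S:=N^{-1/2}\sum_{t\le N}(y_t-\tfrac12),\qquad
\mathcal G:=\{S\ge\zeta/2\},\qquad P:=\piref(\mathcal G).
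\]
Let $u_T=a$. Set $h_T=0$ on $\mathcal G$ and $h_T=-L$ elsewhere. For the unit
vector $v=(N^{-1/2},\dots,N^{-1/2},0)$,
\[
\langle v,\nabla K(u)-\bar Fu\rangle=\E_1[Sk_T]
=\big(k(0,a)-k(-L,a)\big)\,\E_1[S\one_{\mathcal G}].
\]
As $L\to\infty$, we have $K\to Pk(0,a)$ and $\cE\to Pa^2/8$. The limit of the
displayed error is at least $\frac\zeta2Pk(0,a)$.

Next let $a\downarrow0$, and then $N\to\infty$. By the central limit theorem,
$P$ tends to the standard normal tail probability $\bar\Phi(\zeta)$. Hence
$\cE/K\to1$ and $K/M\to\bar\Phi(\zeta)$. In this limit, the ratio of the left
side of~\eqref{eq:intrinsic} to its right side is at least
\[
\frac{\zeta/2}{7+\sqrt{\frac12\log(1/\bar\Phi(\zeta))}}.
\]
This tends to $1$ as $\zeta\to\infty$, because
$\log(1/\bar\Phi(\zeta))\sim\zeta^2/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:large}}

\begin{proof}
\textbf{Step 1: Upper bound.}
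The blocks $\tilde F_t^u$ and $\widehat F_t$ lie between $0$ and $I/4$, so
their difference has norm at most $1/4$. Apply~\eqref{eq:center} with
$f=\Lambda\le\|u\|^2/8$. By Lemma~\ref{lem:basic}(e), this gives
$\|\gs(u)\|\le\|u\|^2/32$. Now~\eqref{eq:large} follows
from~\eqref{eq:decomp}.

\smallskip
\textbf{Step 2: Two models.}
Let $T=m+1+N$, and put $a:=\sqrt{(\rho^2-m)/N}$. Choose $N$ and then $L$ large
enough that
\[
N\big(k(0,a)-k(-L,a)\big)\ge(1-\delta)(\rho^2-m)/8 .
\]
Let $\mathcal G:=\{\sum_{t\le m}y_t>m/2\}$. For $j\in\{0,1\}$, define binary
model $j$ and the common vector $u$ as follows.
\begin{itemize}[itemsep=1pt]
\item For $t\le m$, set $h_t=-\frac12$ and $u_t=1$.
\item For $t=m+1$, set $h_t=u_t=0$.
\item For $t>m+1$, set $u_t=a$. Set $h_t=0$ if $\mathcal G$ holds and
$y_{m+1}=j$, and $h_t=-L$ otherwise.
\end{itemize}
Then $\|u\|=\rho$. Since $s(\frac12)-\frac12=\frac12-s(-\frac12)>0.12$,
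Hoeffding's inequality gives
\[
\max\{\piref(\mathcal G),\pi_u(\mathcal G^c)\}\le e^{-m/40}\le\delta/n .
\]
By~\eqref{eq:decomp}, in model $j$,
\[
\nabla_{u_{m+1}}K(u)
=\frac{2j-1}4\,\pi_u(\mathcal G)\,N\big(k(0,a)-k(-L,a)\big).
\]
The two gradients are therefore at distance at least $2\Gamma$, where
$\Gamma:=(1-\delta)^2(\rho^2-m)/32$.

\smallskip
\textbf{Step 3: Indistinguishability.}
The laws of the observations in the two models coincide on the event that no
rollout lies in $\mathcal G$. This event has probability at least $1-\delta$.
By the triangle inequality on this event, the expected errors of any estimator
in the two models sum to at least $2(1-\delta)\Gamma$. One of them is
therefore at least $(1-\delta)\Gamma$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:iterates}}

\begin{proof}
Fix $u$ and a unit vector $v$, and put $S:=S_T^1(v)$. By~\eqref{eq:center},
$\langle v,\nabla\mathcal R(u)\rangle=\E_1[SR]\le1/4$. Also,
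\[
v^\top\nabla^2\mathcal R(u)v
=\E_1[RS^2]-\E_1\Big[R\sum_tv_t^\top F_t(u_t)v_t\Big],
\]
and both terms lie in $[0,1/4]$. Hence $\|\nabla\mathcal R\|\le1/4$, and
$\nabla\mathcal R$ is $\frac14$-Lipschitz.

All scores lie in $\mathcal U$ and $\bar F$ maps into $\mathcal U$, so both
sequences stay in $\mathcal U$. Since $\eta\lambda\le4$, on this space
\[
0\preceq I-\eta\lambda\bar F\preceq(1-\eta\lambda\mu)I .
\]
Thus $\|u^{j+1}\|\le(1-\eta\lambda\mu)\|u^j\|+\eta/4$. By induction,
$\|u^j\|\le\rho:=1/(4\lambda\mu)$ for all $j$.

Put $d_j:=\|u^j-\tilde u^j\|$ and
$\Gamma:=8c_0\rho^2/\mu=c_0/(2\lambda^2\mu^3)$. The hypothesis
$\lambda\mu^2\ge1/5$ gives $\Gamma\le10c_0\rho<\rho$. Together with
$\mu\le1/4$, it also gives $\lambda\mu\ge1/2$. Subtracting the two updates and
applying Theorem~\ref{thm:main},
\[
d_{j+1}\le(1-\eta\lambda\mu+\eta/4)\,d_j+\eta\lambda c_0\|\tilde u^j\|^2 .
\]
If $d_j\le\Gamma$, then $\|\tilde u^j\|\le2\rho$, and so
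\[
d_{j+1}\le(1-\eta\lambda\mu/2)\Gamma+4\eta\lambda c_0\rho^2=\Gamma .
\]
Since $d_0=0$, we conclude that
$d_j\le\Gamma=1/(12\sqrt3\,\lambda^2\mu^3)$ for all $j$.
\end{proof}

\end{document}
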